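# One Relation's Worth of Linearity: A Sharp Limit on Geometric Factual Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a linear readout of a subject's embedding return the embedding of the answer? In geometric factual recall it returns a short code for the answer, which must be re-embedded before the next hop. We determine how far this step can be avoided when the facts are $R$ random bijections on $N$ entities, for every dimension $d=o(\sqrt N)$ and at unlimited precision. For isotropic embeddings, the achievable relative errors of the $R$ readouts are asymptotically exactly those with $\sum_r(1-\varepsilon_r)\le1$. The best average explained variance is therefore $(2R-1)/R^2$, whatever the dimension. Anisotropy offers a way out: with covariance eigenvalues proportional to $i^{-\alpha}$, vanishing error is possible if and only if $\alpha\ge1$. Accurate $k$-hop readouts must then amplify their input by $R^{k/2}$. The proofs rest on a new random matrix result: strong convergence of random permutations holds uniformly over all coefficient matrices of size $o(\sqrt N)$, including those chosen after the permutations are seen.

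## 1 Introduction

Language models answer questions about facts they have memorized, and the answer to one question is often the subject of the next. Ravfogel et al. (2026) model this with $R$ bijections $g_1,\dots,g_R$ on a shared set of $N$ entities. They show that dimension $O(R\log N)$ suffices when each subject embedding is a superposition of its $R$ attribute vectors. In trained models, they recover these vectors with one linear map per relation.

In that account an entity has two representations. As an answer it is a short code, and as a subject it is a long list of codes. Chain-of-thought (CoT) converts the first into the second by emitting a token and embedding it again. This suggests a question: *can the two representations coincide, so that each subject is a superposition of its attributes' own embeddings?* We would need vectors $e_s$ and matrices $W_r$ with

$$W_re_s\approx e_{g_r(s)}.$$

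Hops could then be composed by multiplying matrices. One-hot embeddings achieve this exactly, but they place all the facts in the matrices. We study the regime $d^2\ll N$, where a readout has far fewer parameters than its relation has facts. Embeddings and readouts may depend on the facts arbitrarily.

**Our contributions:**

- **An exact budget for linearity (Theorem 4.1).** Isotropic embeddings satisfy $\sum_r(1-\varepsilon_r)\le1+o(1)$, and every division of this budget is attainable. If one relation is perfectly linear, the readouts of all the others are asymptotically no better than a constant guess.
- **The price of accurate readouts (Theorems 4.3 and 4.4).** For any covariance spectrum, the best explained variance is, within a factor of about two, the variance in the top $d/R$ principal components. We also find the exact tradeoff between error and amplification for $k$ hops.
- **Uniform strong convergence (Theorem 4.5).** Existing tail bounds for random permutations control coefficients that are fixed in advance. A union bound extends them to adaptive coefficients only up to dimension of order $\sqrt{\log N}$, short of the dimension at which geometric recall operates. We reach dimension $c\sqrt N$.

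## 2 Preliminaries and Problem Setup

### 2.1 Task Formulation: Random Bijections

Let $g_1,\dots,g_R$ be independent uniform permutations of $[N]$. The number of relations $R\ge2$, the number of hops $k\geq 1$ and all tolerances are fixed. *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$.

Let $\mathbb F$ be the free group on $a_1,\dots,a_R$, and let $B_k$ be its set of reduced words of length at most $k$. Each word $w$ defines a permutation $g_w$, through $g_{a_r}=g_r$ and $g_{uv}=g_u\circ g_v$. The $k$-hop queries correspond to the set $\mathcal P_k$ of the $R^k$ words of length $k$ that use no inverses.

The *fact graph* has an edge $s\to g_r(s)$ with label $r$ for every pair $(s,r)$. Distances and cycles ignore edge directions. The Cayley graph of $\mathbb F$, with edges $u\to a_ru$, is a tree.

### 2.2 Embeddings and Readouts

An embedding is a family $E=(e_s)_{s\in[N]}$ in $\mathbb R^d$, with $\|E\|^2=\sum_s\|e_s\|^2$. It is *centered* if $\sum_se_s=0$. Its second moments are

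$$C_w=\frac1N\sum_se_{g_w(s)}e_s^\top,\qquad \Sigma=C_{\mathrm{id}},\qquad C_r=C_{a_r}.$$

A centered embedding is *isotropic* if $\Sigma=I$. For nonzero centered $E$, define the relative error on relation $r$ and the average explained variance by

$$\varepsilon_r^2=\min_{W\in\mathbb R^{d\times d}}\frac{\sum_s\|We_s-e_{g_r(s)}\|^2}{\|E\|^2},\qquad \mathrm{EV}(E)=\frac1R\sum_r(1-\varepsilon_r^2).$$

Centering amounts to allowing a bias in the readout and measuring error relative to variance. For isotropic $E$, the optimal readout is $C_r$. Its singular values $c_{r,1},\dots,c_{r,d}$ lie in $[0,1]$, and

$$\varepsilon_r^2=\frac1d\sum_i(1-c_{r,i}^2).\tag{1}$$

## 3 Related Work

Fitting $W_re_s\approx e_{g_r(s)}$ goes back to Paccanaro and Hinton (2001). Guu et al. (2015) observe that errors cascade when relation maps are composed, and Hernandez et al. (2024) find approximately linear relation decoding in language models. Nichani et al. (2025) show that a linear associative memory stores an injective map on $N$ tokens once $d^2\gtrsim N\,\mathrm{polylog}\,N$. Closest to our setting, Ravfogel et al. (2026) obtain exact recall in logarithmic dimension. For each fixed relation their constructed selector acts linearly, but it outputs an attribute code. Their lower bounds count bits, so they do not constrain real-valued embeddings.

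Bordenave and Collins (2019) prove *strong convergence*: the norm of a fixed polynomial in random permutation matrices, restricted to mean-zero vectors, converges to its norm on $\mathbb F$. For bounded $d$, Theorem 4.5 follows from this by compactness. Chen et al. (2026) allow deterministic coefficients of size $d=o(N)$, with failure probability $O(d/N)$. We use their theorem as an input. Pisier (2014) treats large coefficients for Gaussian matrices using concentration of the norm. Permutations have no comparable exponential tail, since with probability $N^{-R}$ every relation fixes entity $1$.

Bordenave and Collins also prove that random permutations are optimal quantum expanders. Applied to the projection onto the span of the coordinates of an isotropic embedding, this gives

$$\mathrm{EV}(E)\le\frac{\sqrt{2R-1}}R+\frac d{N-1}+o(1).\tag{2}$$

To our knowledge, this was the best bound available at $d=\Theta(R\log N)$. We show that the true value is the square of its main term.

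Our proofs use several classical ideas. Separating large and small coordinates follows Kahn and Szemerédi (Friedman et al., 1989), whose method loses a constant factor. The permutation martingale is due to Maurey (1979). Our inequalities on the tree use the first-letter decomposition behind norm estimates on free groups (Akemann and Ostrand, 1976; Haagerup and Pisier, 1993; Lehner, 1999). The scalar budget on the tree is a dual form of norm formulas of Akemann–Ostrand type.

## 4 Linear Recall of Whole Embeddings

We first treat isotropic embeddings, then general spectra and multiple hops. The last subsection states the random matrix theorem behind all three.

### 4.1 Warm-Up: Stacking the Attributes

Give each entity a random code $v_s$, and follow Ravfogel et al. in setting

$$e_s=(v_s,v_{g_1(s)},\dots,v_{g_R(s)}).$$

A linear map extracts $v_{g_r(s)}$, which names the answer. But this is only the first of the $R+1$ blocks of $e_{g_r(s)}$, so it explains a $1/(R+1)$ share of the variance. One might hope to do much better with more dimensions or a better mixture of codes. For isotropic embeddings, the possible gain is only a factor of about two.

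### 4.2 The Linearity Budget

**Theorem 4.1.** *Let $\eta>0$.*

1. *There is $c>0$ such that w.h.p. every isotropic embedding of dimension $d\le c\sqrt N$ satisfies*
$$\sum_r(1-\varepsilon_r)\le\frac1d\sum_{r,i}\Big(1-\sqrt{1-c_{r,i}^2}\Big)\le1+\eta.\tag{3}$$
2. *Fix $\varepsilon^*\in[0,1]^R$ with $\sum_r(1-\varepsilon_r^*)\le1$, and let $1\le d=o(\sqrt N)$. W.h.p. some isotropic embedding in $\mathbb R^d$ has $\varepsilon_r\le\varepsilon_r^*+\eta$ for every $r$.*

*In particular, for $1\le d=o(\sqrt N)$, the maximum of $\mathrm{EV}$ over isotropic embeddings converges in probability to $(2R-1)/R^2$.*

For $R=16$ this is about 12%, and a single dimension already attains it.

The proof is in Appendix B.1. On a rooted tree, every edge can be charged to its endpoint farther from the root. Each vertex is charged at most once, so the relations share a single copy of the total variance. The optimal construction superposes the codes of all nearby entities, reached through both relations and their inverses, with geometrically decaying weights.

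The theorem also constrains the original setting, where subjects and attributes have separate vectors.

**Corollary 4.2.** *For every $\eta>0$ there is $c>0$ such that the following holds w.h.p. Let $e_s\in\mathbb R^d$ with $d\le c\sqrt N$, and let $(v_y)_{y\in[N]}$ be attribute vectors whose affine span has dimension $n$. If $v_{g_r(s)}$ is an affine function of $e_s$ for each $r$, then $d\ge(R-1-\eta)n$.*

Thus, for exact linear readout, stacking $R$ blocks wastes at most about one block, even at infinite precision.

### 4.3 Escaping the Budget with Anisotropy

An embedding can lower its error by shrinking the coordinates that cannot be predicted. The next theorem measures how much this helps.

**Theorem 4.3.** *For a spectrum $\lambda_1\ge\dots\ge\lambda_d>0$ with sum one, write $\Lambda(x)=\sum_{i\le\min(x,d)}\lambda_i$.*

1. *For every $\eta>0$ there is $c>0$ such that w.h.p., for all $d\le c\sqrt N$ and all spectra, every centered embedding with that covariance spectrum satisfies*
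$$\mathrm{EV}(E)\le\Lambda\Big(\Big\lceil\Big(\frac{2R-1}{R^2}+\eta\Big)d\Big\rceil\Big).$$
2. *For all bijections, all $d<N$ and every spectrum, some centered embedding with that covariance spectrum satisfies $\mathrm{EV}(E)\ge\Lambda((d-1)/R)$.*

The proof is in Appendix B.2. Substituting a power law gives Table 1, which has a transition at the spectrum $1/i$.

| Covariance spectrum | Smallest unexplained variance, $1-\mathrm{EV}$ |
|---|---|
| Isotropic | $(1-1/R)^2+o(1)$ |
| $\lambda_i\propto i^{-\alpha}$, $0<\alpha<1$ | between $1-\big(\frac{2R-1}{R^2}\big)^{1-\alpha}$ and $1-R^{\alpha-1}$, up to $o(1)$ |
| $\lambda_i\propto1/i$ | $\Theta(1/\log d)$ |
| $\lambda_i\propto i^{-\alpha}$, $\alpha>1$ | $\Theta(d^{1-\alpha})$ |

*Table 1: Optimal readout error for fixed $R$ and $\alpha$, as $d\to\infty$ with $d=o(\sqrt N)$.*

### 4.4 The Cost of Multi-Hop Readouts

Information kept in low-variance coordinates has to be amplified when it is read. For a nonzero centered embedding and maps $(W_w)_{w\in\mathcal P_k}$, define the $k$-hop error $\delta$ by

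$$\delta^2=\frac1{R^k\|E\|^2}\sum_{w\in\mathcal P_k}\sum_s\|W_we_s-e_{g_w(s)}\|^2.$$

The maps need not be products of single-hop readouts.

**Theorem 4.4.** *Fix $\gamma\in[1/R,1]$ and $\eta>0$. There is $c>0$ such that the following hold w.h.p.*

1. *Every nonzero centered embedding of dimension $d\le c\sqrt N$, with any maps of operator norm at most $\gamma R^{k/2}$, has $\delta\ge1-\gamma-\eta$.*
2. *Some embedding of dimension independent of $N$, with maps obeying the same bound, has $\delta\le1-\gamma+\eta$.*

Replacing re-embedding by accurate linear readouts therefore costs a gain of $\sqrt R$ per hop. The optimum is attained by storing the subject's evaluation tree and scaling level $j$ by $R^{-j/2}$. The proof is in Appendix B.3.

### 4.5 From the Tree to Random Facts

Let $A=(A_w)_{w\in B_k}$ be real $d\times d$ matrices, and put $\|A\|=\sum_w\|A_w\|_{\mathrm{op}}$. For an embedding $E$ and a finitely supported $f:\mathbb F\to\mathbb R^d$, define

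$$Q_A(E)=\sum_{w,s}\langle A_we_s,e_{g_w(s)}\rangle,\qquad Q_A^{\mathbb F}(f)=\sum_{w,u}\langle A_wf(u),f(wu)\rangle.$$

Call $A$ *valid* if $Q_A^{\mathbb F}(f)\le0$ for every such $f$.

**Theorem 4.5.** *For every $R\ge2$, $k\ge1$ and $\eta>0$ there is $c>0$ such that w.h.p.*
$$Q_A(E)\le\eta\,\|A\|\,\|E\|^2$$
*holds simultaneously for all $d\le c\sqrt N$, all valid $A$ and all centered $E$.*

The proof, in Appendix A, splits $E$ in two. Its large vectors occupy a small set of entities. The fact graph is nearly a forest there, so validity applies directly. On the rest, no single fact has much influence. This restores an exponential tail, which pays for a union bound over the coefficients. Cutting along a shell of small mass separates the two parts without losing a constant factor.

**Remark 4.1.** Let $P_w$ be the permutation matrix of $g_w$, restricted to mean-zero vectors, and let $L_w$ be left translation by $w$ on $\ell^2(\mathbb F)$. After adjusting $c$, the theorem gives w.h.p.

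$$\Big\|\sum_wA_w\otimes P_w\Big\|\le(1+\eta)\Big\|\sum_wA_w\otimes L_w\Big\|\qquad\text{for all }A\text{ of size }d\le c\sqrt N.$$

Indeed, let $X$ be the operator on the right and $\nu=\|X\|$. The form $2\langle Xf,f'\rangle-\nu\|f\|^2-\nu\|f'\|^2$ is valid in dimension $2d$. Its coefficients have total norm at most $(2|B_k|+1)\nu$, because each $\|A_w\|_{\mathrm{op}}\le\nu$.

## 5 Discussion

Geometric memory makes the identity of every answer linearly available, but in an isotropic embedding most of what is known about that answer stays out of linear reach. This clarifies what re-embedding contributes to CoT. Adding dimensions does not replace it anywhere in the range $d=o(\sqrt N)$. Linear readouts can replace it only by using a steeply decaying spectrum and large amplification.

**Limitations.** The results are asymptotic for fixed $R$, the constants $c$ are small, and we report no experiments. They concern linear reconstruction of vectors within one embedding space. They do not limit argmax accuracy, general nonlinear selectors, or maps between different layers. Structured relations may also be far more linear than random ones. Finally, we do not know whether the budget holds throughout $\sqrt N\lesssim d\ll N$, where (2) still applies. Some restriction is necessary, since every error vanishes at $d=N-1$.

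# Appendix

## A Proof of Theorem 4.5

We use the following form of the quantitative strong convergence theorem of Chen et al. (2026).

**Theorem A.1 (Chen, Garza-Vargas, Tropp and van Handel).** *For $R\ge2$, $k\ge1$ and $\theta>0$ there is $C=C(R,k,\theta)$ with the following property. For all $N$ and $d$, and all deterministic $d\times d$ matrices $(H_w)_{w\in B_k}$ with $H_{w^{-1}}=H_w^*$ and $\sum_w\|H_w\|_{\mathrm{op}}\le2$,*
$$\Pr\Big[\Big\|\sum_wH_w\otimes P_w\Big\|>\Big\|\sum_wH_w\otimes L_w\Big\|+\theta\Big]\le\frac{Cd}N.$$

By homogeneity we may assume $\|A\|\le1$. Padding with zeros preserves validity, so it suffices to treat $d=\lfloor c\sqrt N\rfloor$. By Cauchy–Schwarz,

$$\sum_{w,s}\big|\langle A_we_s,e'_{g_w(s)}\rangle\big|\le\|A\|\,\|E\|\,\|E'\|.\tag{4}$$

Fix $\theta\in(0,1)$.

### A.1 Embeddings with Small Support

**Lemma A.2.** *There is $\beta\in(0,\theta]$ such that w.h.p. every set of $n\le\beta N$ entities spans at most $(1+\theta)n$ edges, counting loops and parallel edges.*

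*Proof.* Fix a set $S$ of size $n$. Any $j$ specified pairs $(s,r)$ all satisfy $g_r(s)\in S$ with probability at most $(n/N)^j$. There are $2^{Rn}$ subsets of $S\times[R]$. So the probability of a violation at size $n$ is at most

$$\binom Nn2^{Rn}(n/N)^{(1+\theta)n}\le\big(e\,2^R(n/N)^\theta\big)^n.$$

Choose $\beta\le\theta$ with $e\,2^R\beta^\theta\le1/2$. Each term with $n\le\beta N$ is then at most $2^{-n}$, and tends to zero for fixed $n$. By dominated convergence, the sum tends to zero. ∎

**Lemma A.3.** *Assume the conclusion of Lemma A.2. Let $S$ be the set of entities within distance $k$ of the support of $E$. If $|S|\le\beta N$, then $Q_A(E)\le k\theta\|E\|^2$ for every valid $A$ with $\|A\|\le1$.*

*Proof.* Associate with the term $(w,s)$ of $Q_A(E)$ the walk from $s$ that follows the letters of $w$ from right to left. The walk of every nonzero term stays in $S$. Give each edge inside $S$ a weight, equal to the sum of the absolute values of the terms whose walks use it. By (4), the total weight is at most $k\|E\|^2$.

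**Removing little weight.** The edge sets with at most one cycle in each component are the independent sets of the bicircular matroid. A connected edge set on $n$ vertices has rank $n-1$ if it is a tree, and rank $n$ otherwise. By Lemma A.2, every edge set $J$ inside $S$ therefore has rank at least $|J|/(1+\theta)\ge(1-\theta)|J|$.

Build an independent set $K$ greedily, in order of decreasing weight. For every threshold, $K$ contains a basis of the edges above that threshold, so it omits at most a $\theta$ fraction of them. Integrating over thresholds, it omits at most a $\theta$ fraction of the total weight. Hence

$$Q_A(E)\le Q_K+k\theta\|E\|^2,$$

where $Q_K$ is the sum of the terms whose walks lie in the graph $(S,K)$, including walks of length zero. We show that each component contributes at most zero to $Q_K$.

**Tree components.** Each vertex has at most one incoming and one outgoing edge of each label. Paths without backtracking therefore read reduced words, and the component embeds in the Cayley tree with its labels and directions preserved. Copy $E$ to the image and extend it by zero, obtaining $f$. A reduced walk between two vertices of a subtree stays in that subtree. So the component contributes exactly $Q_A^{\mathbb F}(f)\le0$.

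**Components with one cycle.** Let $q$ be the contribution of such a component. Delete an edge $x\to y$ of its cycle, and take $m$ copies of the resulting tree, each carrying the same vectors. For $i<m$, join $x$ in copy $i$ to $y$ in copy $i+1$, using the deleted label. This is again a tree with at most one incoming and one outgoing edge of each label at each vertex. By the previous case, its form is nonpositive.

Except in the first and last $k$ copies, the walks of length at most $k$ from a vertex correspond exactly to those in the original component. The form therefore equals $mq+O(1)$ as $m\to\infty$. Thus $q\le0$. ∎

### A.2 Embeddings without Large Vectors

**Lemma A.4.** *For every $M\ge1$ there is $c>0$ such that the following holds w.h.p. for $d=\lfloor c\sqrt N\rfloor$. If $A$ is valid with $\|A\|\le1$, and $E$ is centered with $\|E\|\le1$ and $\max_s\|e_s\|^2\le M/N$, then $Q_A(E)\le3\theta$.*

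*Proof.* Fix $A$, and let $Z_A$ be the supremum of $Q_A(E)$ over these embeddings. The set of admissible embeddings does not depend on the permutations.

**The typical value.** Let

$$H_\infty=\frac12\sum_w\big(A_w\otimes L_w+A_w^\top\otimes L_w^{-1}\big),$$

and define $H_N$ in the same way with $P_w$ in place of $L_w$. Their quadratic forms are $Q_A^{\mathbb F}$ and the restriction of $Q_A$ to centered embeddings. Validity and $\|A\|\le1$ give $-I\preceq H_\infty\preceq0$, so $\|I+H_\infty\|\le1$. Applying Theorem A.1 to $I+H_N$ gives

$$\Pr[Z_A>\theta]\le Cd/N.\tag{5}$$

**Concentration.** Swapping two values of one permutation changes two edges. For a fixed $w$, the value $g_w(s)$ can change only if the original walk uses one of them. The edge and its position in the walk determine $s$, so at most $2k$ values change. Each affected term changes by at most $2\|A_w\|_{\mathrm{op}}M/N$. Thus $Z_A$ changes by at most $\Delta=4kM/N$.

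Expose the $RN$ values of the permutations one at a time. The completions of any two choices for the next value are in bijection through one swap. The Doob martingale of $Z_A$ therefore has increments bounded by $\Delta$. Azuma's inequality gives

$$\Pr\big[|Z_A-\mathbb EZ_A|>\theta/2\big]\le2e^{-\kappa N},\qquad\kappa=\frac{\theta^2}{128Rk^2M^2}.$$

For large $N$, uniformly in $A$, this probability and (5) are both below $1/2$. Hence $\mathbb EZ_A\le3\theta/2$, and

$$\Pr[Z_A>2\theta]\le2e^{-\kappa N}.\tag{6}$$

**The union bound.** The valid $A$ with $\|A\|\le1$ lie in the unit ball of a normed space of dimension $|B_k|d^2$. They have a $\theta$-net, consisting of valid points, of size at most $(3/\theta)^{|B_k|d^2}$. Choose $c$ so that $|B_k|c^2\ln(3/\theta)\le\kappa/2$. By (6), w.h.p. $Z_A\le2\theta$ on the whole net. By (4), $|Z_A-Z_{A'}|\le\|A-A'\|$, which finishes the proof. ∎

### A.3 Combining the Two Cases

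Let $L=\lceil\theta^{-2}\rceil$ and $M=|B_{Lk}|/\beta$. Assume the conclusions of Lemma A.2 and of Lemma A.4 with parameter $4M$. Let $A$ be valid with $\|A\|\le1$, and let $E$ be centered with $\|E\|=1$.

Put $S_0=\{s:\|e_s\|^2>M/N\}$, and let $S_i$ consist of the entities within distance $ik$ of $S_0$. Then $|S_0|\le N/M$, so $|S_L|\le\beta N$. For some $i<L$, the shell $S_{i+1}\setminus S_i$ carries squared norm at most $1/L\le\theta^2$.

Let $E'$ be the restriction of $E$ to $S_i$, and let $E''$ be its restriction to the complement of $S_{i+1}$. By (4), deleting the shell changes $Q_A$ by at most $2\theta$. The two remaining supports are more than $k$ apart, so

$$Q_A(E)\le Q_A(E')+Q_A(E'')+2\theta.$$

Lemma A.3 gives $Q_A(E')\le k\theta$.

Since $E$ is centered, the mean of $E''$ is $\mu=-\frac1N\sum_{s\in S_{i+1}}e_s$. Hence $N\|\mu\|^2\le|S_{i+1}|/N\le\theta$. The centered embedding $E''-\mu$ has norm at most one, and each of its vectors has squared norm at most $4M/N$. As each $g_w$ is a bijection, the cross terms with $\mu$ vanish, and

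$$Q_A(E'')=Q_A(E''-\mu)+N\sum_w\langle A_w\mu,\mu\rangle\le3\theta+\theta.$$

Altogether $Q_A(E)\le(k+6)\theta$. Taking $\theta\le\eta/(k+6)$ proves Theorem 4.5. ∎

## B Remaining Proofs from Section 4

Let $T_r^+$ and $T_r^-$ be the sets of reduced words whose leftmost letters are $a_r$ and $a_r^{-1}$, respectively. These $2R$ sets are disjoint. For each $u$ and $r$, exactly one of $u\in T_r^-$ and $a_ru\in T_r^+$ holds.

The constructions use the following lemma.

**Lemma B.1.** *Fix a finitely supported $f:\mathbb F\to\mathbb R^{d_0}$, and let $1\le n=o(\sqrt N)$. W.h.p. there is a centered embedding in $\mathbb R^{d_0}\otimes\mathbb R^n$ such that, in operator norm,*
$$C_w=\Big(\sum_uf(wu)f(u)^\top\Big)\otimes I_n+o(1)\qquad\text{for all }w\in B_k.$$

*Proof.* Draw $N$ independent standard Gaussian vectors in $\mathbb R^n$ and subtract their mean, obtaining $v_1,\dots,v_N$. Set

$$e_s=\sum_uf(u)\otimes v_{g_u^{-1}(s)}.$$

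This embedding is centered. With $D_h=\frac1N\sum_zv_{g_h(z)}v_z^\top$, we have

$$C_w=\sum_{u,u'}f(u')f(u)^\top\otimes D_{(u')^{-1}wu}.$$

Given the permutations, $D_h$ has mean $\frac{\mathrm{fix}(g_h)-1}NI_n$, where $\mathrm{fix}$ counts fixed points. Each entry of $ND_h$ is a Gaussian bilinear or quadratic form whose $N\times N$ matrix has operator norm at most one. So each entry of $D_h$ has variance at most $2/N$, and the expected squared Frobenius deviation is at most $2n^2/N=o(1)$.

For fixed $h\ne\mathrm{id}$, expose the walk from $s$ along $h$. Until a vertex repeats, each step exposes a new edge, and it hits an earlier vertex with probability $O(1/N)$. Hence $\mathbb E\,\mathrm{fix}(g_h)=O(1)$. It follows that $\|D_{\mathrm{id}}-I_n\|\to0$ and $\|D_h\|\to0$ in probability. Only finitely many words $h$ occur. ∎

### B.1 Proofs of Theorem 4.1 and Corollary 4.2

**Part I: The budget on the tree.** For real $p,q$ and $t\in[0,1)$,

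$$2tpq-t^2p^2-t^2q^2=(1-t^2)p^2-(p-tq)^2\le(1-t^2)p^2.$$

By symmetry, the left side is also at most $(1-t^2)q^2$. Let $\phi,\psi:\mathbb F\to\mathbb R$ be finitely supported, and take $p=\phi(u)$ and $q=\psi(a_ru)$. Use the first bound when $u\in T_r^-$ and the second otherwise. Summing over $u$ gives

$$\sum_u\frac{2t\phi(u)\psi(a_ru)-t^2\phi(u)^2-t^2\psi(u)^2}{1-t^2}\le\sum_{u\in T_r^-}\phi(u)^2+\sum_{u\in T_r^+}\psi(u)^2.\tag{7}$$

**Part II: Transfer.** Let $E$ be isotropic. Take singular value decompositions $C_r=\sum_ic_{r,i}y_{r,i}x_{r,i}^\top$, where $(x_{r,i})_i$ and $(y_{r,i})_i$ are orthonormal bases. Fix $\theta\in(0,1)$. Write

$$c_{r,i}=\frac{2\tau_{r,i}}{1+\tau_{r,i}^2}\quad\text{with }\tau_{r,i}\in[0,1],\qquad t_{r,i}=\min(\tau_{r,i},1-\theta).$$

For finitely supported $f:\mathbb F\to\mathbb R^d$, apply (7) with $\phi=\langle x_{r,i},f\rangle$, $\psi=\langle y_{r,i},f\rangle$ and $t=t_{r,i}$. Sum over $r$ and $i$. The right sides total at most $\|f\|^2$, because the sets $T_r^\pm$ are disjoint. Thus the sum of the left sides, minus $\|f\|^2$, is $Q_A^{\mathbb F}(f)$ for a valid $A$ with $k=1$. Since $1-t_{r,i}^2\ge\theta$, we have $\|A\|\le1+4R/\theta$.

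These coefficients depend on $E$ and on the permutations, which Theorem 4.5 permits. Apply that theorem with tolerance $\theta/(1+4R/\theta)$ and divide by $\|E\|^2=Nd$. We obtain

$$\frac1d\sum_{r,i}\frac{2t_{r,i}(c_{r,i}-t_{r,i})}{1-t_{r,i}^2}\le1+\theta.$$

Consider one summand and drop the indices. Since $c\ge2t/(1+t^2)$,

$$\frac{2t(c-t)}{1-t^2}\ge\frac{2t^2}{1+t^2}\ge\frac{2\tau^2}{1+\tau^2}-2\theta=1-\sqrt{1-c^2}-2\theta.$$

The middle inequality is immediate if $t=\tau$. Otherwise it follows from $2t^2/(1+t^2)\ge t^2\ge1-2\theta$. Choosing $(2R+1)\theta\le\eta$ proves the second inequality of (3). The first follows from (1) and concavity of the square root.

**Part III: Attaining the budget.** Decrease the targets if necessary, so that $\sum_r(1-\varepsilon_r^*)=1$. For each letter $a=a_r^{\pm1}$, let $p_a=(1-\varepsilon_r^*)/2$. These $2R$ numbers sum to one. For a large integer $L$, define $f$ on reduced words of lengths $1,\dots,L$ by

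$$f(a)=\sqrt{p_a/L},\qquad f(au)=\sqrt{\frac{p_a}{1-p_a}}\,f(u)\quad(u\ne\mathrm{id}),$$

and set $f=0$ elsewhere. By induction, at each of these lengths the words beginning with $a$ carry squared norm $p_a/L$. Hence $\|f\|=1$.

Between two consecutive lengths, the edges that prepend $a$ contribute $\sqrt{p_a(1-p_a)}/L$ to the sum of products of endpoint values. Adding the contributions of $a_r$ and $a_r^{-1}$ gives

$$\sum_uf(u)f(a_ru)=(1-1/L)\sqrt{1-(\varepsilon_r^*)^2}=:\rho_r.$$

Lemma B.1 with $n=d$ gives an embedding with $\Sigma=I+o(1)$ and $C_r=\rho_rI+o(1)$. Multiplying it by $\Sigma^{-1/2}$ makes it isotropic and preserves the second estimate. By (1), $\varepsilon_r^2=1-\rho_r^2+o(1)$. Taking $L$ large proves the second claim.

Finally, (3) gives $\frac1R\sum_r\varepsilon_r^2\ge(1-(1+\eta)/R)^2$ for $\eta\le1$. The targets $\varepsilon_r^*=1-1/R$ attain this bound as $\eta\to0$. So the optimal explained variance tends to $1-(1-1/R)^2=(2R-1)/R^2$. ∎

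**Proof of Corollary 4.2.** We may assume $n\ge1$. Let $U$ be the span of the centered coordinate functions of $(v_y)$, so $\dim U=n$. Let $V$ be the span of $U$ and the centered coordinate functions of $(e_s)$. The hypothesis gives $n\le d$, and $h\circ g_r\in V$ for every $h\in U$.

An orthonormal basis of $V$ under the uniform measure defines an isotropic embedding of dimension at most $n+d\le2d$. For this embedding, $C_r^\top$ represents the map $h\mapsto h\circ g_r$ followed by projection onto $V$. It is an isometry on $U$, so at least $n$ of its singular values equal one. By (3) with tolerance $\eta/R$, we get $Rn\le(1+\eta/R)(n+d)$. Hence $d\ge(R-1-\eta)n$. ∎

### B.2 Proof of Theorem 4.3

**Upper bound.** Write $e_s=\Sigma^{1/2}\tilde e_s$, where $\tilde E$ is isotropic with second moments $\tilde C_r$. The best linear prediction of $e_{g_r(s)}$ is $\Sigma^{1/2}\tilde C_r\tilde e_s$. Since $\operatorname{tr}\Sigma=1$,

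$$\mathrm{EV}(E)=\operatorname{tr}(\Sigma G),\qquad G=\frac1R\sum_r\tilde C_r\tilde C_r^\top.$$

We have $0\preceq G\preceq I$, and Theorem 4.1 gives

$$\operatorname{tr}G=d\cdot\mathrm{EV}(\tilde E)\le\Big(\frac{2R-1}{R^2}+\eta\Big)d.$$

In an eigenbasis of $\Sigma$, the diagonal entries of $G$ lie in $[0,1]$ and have at most this sum. The quantity $\sum_i\lambda_iG_{ii}$ is largest when that sum is placed on the first coordinates, which proves the claim.

**Construction.** For a space $U$ of mean-zero functions on $[N]$, let $U^+$ be the span of $U$ and all $h\circ g_r$ with $h\in U$ and $r\in[R]$. Starting from $U_0=\{0\}$, we build spaces with

$$\dim U_j=j,\qquad\dim U_j^+\le Rj+1.$$

If $U_j^+\ne U_j$, add to $U_j$ a function in $U_j^+\setminus U_j$. This increases $\dim U_j^+$ by at most $R$. Otherwise, add any new mean-zero function. Then $\dim U_{j+1}^+\le j+R+1\le R(j+1)+1$.

Take $n=\lfloor(d-1)/R\rfloor$, and extend $U_n^+$ to a $d$-dimensional space of mean-zero functions. Choose a basis $h_1,\dots,h_d$, orthonormal under the uniform measure, whose first $n$ elements span $U_n$. The embedding $e_s=(\sqrt{\lambda_i}\,h_i(s))_{i\le d}$ has the required spectrum. For each $r$, the first $n$ coordinates of $e_{g_r(s)}$ are linear functions of $e_s$. Predicting the other coordinates by zero gives $\mathrm{EV}(E)\ge\Lambda(n)$. ∎

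### B.3 Proof of Theorem 4.4

**Lower bound.** We first show that every finitely supported $f:\mathbb F\to\mathbb R^d$ satisfies

$$\sum_{w\in\mathcal P_k}\sum_u\|W_wf(u)-f(wu)\|^2\ge(1-\gamma)^2R^k\|f\|^2.\tag{8}$$

Normalize $\|f\|=1$, and let $m$ be its squared norm on $\bigcup_rT_r^-$. Keep only the pairs $(w,u)$ for which the reduced word $u$ begins with $w^{-1}$. Each $u$ occurs at most once and lies in $\bigcup_rT_r^-$. Over the kept pairs, therefore,

$$\sum\|W_wf(u)\|^2\le\gamma^2R^km.$$

A word $v=wu$ occurs in $R^k-R^{k-1}$ kept pairs if $v\in\bigcup_rT_r^+$, and in $R^k$ kept pairs otherwise. The squared norm of $f$ on $\bigcup_rT_r^+$ is at most $1-m$. Thus, over the kept pairs,

$$\sum\|f(wu)\|^2\ge R^k\big(1-(1-m)/R\big).$$

By the triangle inequality, the square root of the left side of (8) is at least

$$R^{k/2}\Big(\sqrt{1-(1-m)/R}-\gamma\sqrt m\Big).$$

The bracket has nonpositive derivative on $(0,1]$, because $1-(1-m)/R\ge m$ and $\gamma\ge1/R$. It is therefore at least its value $1-\gamma$ at $m=1$. This proves (8).

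Expanding (8) gives a valid $A$, with

$$A_w=2W_w\quad(w\in\mathcal P_k),\qquad A_{\mathrm{id}}=(1-\gamma)^2R^kI-\sum_{w\in\mathcal P_k}(W_w^\top W_w+I).$$

Its norm is bounded in terms of $R$ and $k$. Theorem 4.5, with a small enough tolerance, gives $\delta^2\ge(1-\gamma)^2-\eta^2$. Hence $\delta\ge1-\gamma-\eta$.

**Construction.** Fix $L>k$. Let $\mathcal T$ be the set of words of length less than $L$ that use only inverse letters, and let $(b_u)_{u\in\mathcal T}$ be an orthonormal basis. Set $f(u)=R^{-|u|/2}b_u$ on $\mathcal T$ and $f=0$ elsewhere. Each length contributes one to $\|f\|^2=L$.

Define $W_wb_u=\gamma R^{k/2}b_{wu}$ if $u$ begins with $w^{-1}$, and $W_wb_u=0$ otherwise. This map has the required norm. The prediction $W_wf(w^{-1}v)$ equals $\gamma f(v)$ if $v\in\mathcal T$ and $|v|<L-k$, and it is zero for every other $v$. So the relative squared error on the tree is at most $(1-\gamma)^2+k/L$.

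This error depends only on second moments. Lemma B.1 with $n=1$ therefore reproduces it, up to $o(1)$, with a centered embedding of dimension $|\mathcal T|$. Taking $L$ large completes the proof. ∎
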